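\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\opnorm}[1]{\norm{#1}^{\mathsf{op}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\msf}[1]{\mathsf{#1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Collision Resistance and a Sharp Inversion Threshold for Linear Optical Physical Unclonable Functions From Learning With Errors}
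\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that a linear optical physical unclonable function (PUF) with a mask, although easy to learn, is one-way and collision resistant under the Learning With Errors (LWE) assumption.
The token is an ordinary random scatterer, modeled by a Gaussian transmission matrix that the adversary knows, and it uses neither nonlinear optics nor modular arithmetic.
For a mask with $N$ pixels and any fixed $c>0$, an intensity camera with $N^c$ pixels of $O(\log N)$ bits each suffices for collision resistance.
We also find the threshold for inversion when the number of gray levels of the mask is a large enough polynomial and the camera has between one and two times the bit depth of the mask.
With $\alpha N$ camera pixels, recovering the challenge is LWE-hard for every $\alpha<1$, including a range in which the response determines it uniquely, and takes polynomial time for every $\alpha>1$.
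This complements the work of Albright et al.\ (2023), who proved that the responses of the same devices can be predicted in polynomial time.
\end{abstract}

\section{Introduction}
A physical unclonable function (PUF) derives its security from the disorder of a physical object.
The optical PUF of Pappu et al.\ \cite{PRTG} is a token filled with randomly placed scatterers, which turns a laser beam into a speckle pattern.
It was introduced as a \emph{physical one-way function}, and two properties were hoped for: responses should be hard to predict from challenges, and challenges should be hard to find from responses.

In the integrated design of R\"uhrmair et al.\ \cite{RHU}, a challenge is an image on a mask with $N$ pixels, and the response is the intensity on a camera with $M$ pixels.
If the token is linear, the first property fails.
The device can be learned by linear regression \cite{RHU}, and Albright, Gelfand, and Dixon \cite{AGD} proved polynomial bounds for this attack in the presence of noise.
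Following \cite{BDE}, they attribute its success to the absence of the modular reduction that makes Learning With Errors (LWE) hard.
They suggest that embedding LWE in such a device would require modular arithmetic to be carried out by the optics.

This leaves the second property.
Suppose that the adversary has learned the token perfectly.
Can they find a challenge that produces a given speckle pattern, or two challenges that produce the same one?
To our knowledge, neither question has been related to a standard hardness assumption.
One might expect both to be easy, since inversion is a phase retrieval problem with a Gaussian matrix, which is a favorable case for algorithms \cite{SR,MLKZ,DR}.
With exponentially precise data, lattice reduction even recovers discrete signals from a single phaseless measurement \cite{GKZ}.

The closest hardness results concern linear measurements.
Vafa and Vaikuntanathan \cite{VV} and Bogdanov et al.\ \cite{BRVV} showed, under lattice assumptions, that it is hard to find a small integer vector that a Gaussian matrix maps close to zero.
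This rules out collisions of the electric \emph{field}.
It does not rule out collisions of the speckle pattern, for which the two fields may differ by an arbitrary phase at every pixel.
Gupte et al.\ \cite{GVV} proved hardness of sparse regression with an essentially isotropic Gaussian matrix, in a regime with many solutions.
A reduction for decoding integer signals sent through a Gaussian channel matrix was proposed in \cite{DG}, but its validity has been questioned \cite{Li}.

In this paper, we show that the linear PUF already contains a problem as hard as LWE.
In Section \ref{subsec:collisions} we prove that speckle collisions are hard to find even for $M=N^c$, where the response is far shorter than the challenge.
The main observation is that the fields with a prescribed intensity form an annulus whose area does not grow with its radius, so that it usually misses a randomly shifted lattice.
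In Section \ref{subsec:hard} we prove that the challenge is hard to recover.
A direct count of the information in the field gives this only for $M<N/2$, and we reach $M<N$ by revealing the leading bits of the challenge, after which the camera sees only one of the two field quadratures.
In Section \ref{subsec:easy} we give a matching algorithm for $M>N$.
These results are combined in Theorems \ref{thm:oneway} and \ref{thm:threshold}, and Table~\ref{tab:results} lists their ranges of validity.

Several tools are borrowed.
The passage from uniform residues to Gaussian entries rests on smoothing \cite{MR}, as in \cite{VV}.
Replacing a random matrix by one that loses information is the method of \cite{GKPV,MP}, and we follow \cite{MP} in splitting one-wayness into hardness of recovery and of second preimages.
Our algorithm combines approximate message passing \cite{Rangan,SR} with a Gauss--Newton iteration of the kind analyzed in \cite{DR}.
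Thresholds of message passing for phase retrieval are usually evaluated numerically \cite{MLKZ}; for uniformly random gray masks, we prove that it succeeds at every ratio $M/N>1$.

\begin{table*}[t]
\begin{center}
\caption{Complexity of attacks on a linear optical PUF. Here $0<\theta<1$, $\lambda$ is a large constant, $\tau\geq1/\msf{poly}(N)$, and hardness assumes LWE.}
\label{tab:results}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c||c|}
\hline
Task & Gray levels $Q$ & Camera step $\tau$ & Camera pixels $M=\alpha N$ & Complexity\\ \hline\hline
Predict responses & any & any & any & easy \cite{RHU,AGD}\\ \hline
Find a collision & any & $\tau\leq (QN)^{-2}/8$ & $N^c\leq M\leq N$ & hard (Section \ref{subsec:collisions})\\ \hline
Find any preimage & $2$ & $\tau\leq 1/(32\ln^5N)$ & $N^c\leq M\leq(1-c)N/\log_2(4N)$ & hard (Section \ref{subsec:oneway})\\ \hline
Find any preimage & $N^\lambda$ & $\tau\leq Q^{-3}$ & $\alpha<1/2$ & hard (Section \ref{subsec:oneway})\\ \hline
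Find any preimage & $N^\lambda$ & $\tau=Q^\theta$ & $1/(2-\theta)<\alpha<1$ & hard (Section \ref{subsec:oneway})\\ \hline
Recover the challenge & $N^\lambda$ & $\tau=Q^\theta$ & $\alpha<1$ & hard (Section \ref{subsec:hard})\\ \hline
Recover the challenge & $N^\lambda$ & $\tau\leq Q$ & $\alpha>1$ & easy (Section \ref{subsec:easy})\\ \hline
Recover the challenge & $N^\lambda$ & $\tau\leq 1$ & $1/2\leq\alpha<1$ & ?\\ \hline
\end{tabular}
\end{center}
\end{table*}

\section{Preliminaries}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_p$ for the $p$-norm, and $\opnorm{\cdot}$ for the operator norm.
For a complex vector $\mbf z$, the vector $|\mbf z|^2$ has entries $|z_k|^2$, and $\odot$ is the entrywise product.
A \emph{complex Gaussian} has independent standard normal real and imaginary parts.
The letter $K$ denotes an absolute constant that may change between occurrences.

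All parameters are functions of $N$, which is assumed large, and we set
\[
\gamma=\ln N.
\]
A quantity is \emph{negligible} if it is $N^{-\omega(1)}$, as is $\exp(-\Omega(\gamma^2))$.
An event is \emph{overwhelmingly likely} if its complement has negligible probability.
An \emph{efficient} adversary is a family of randomized circuits of polynomial size.
Real numbers are handled with polynomially many bits, and we suppress the resulting exponentially small errors.

\subsection{Probability Distributions}
Let $\mbf T$ be an $M\times N$ matrix of independent complex Gaussians, with $M\leq2N$.
The usual bound on the norm of a real Gaussian matrix \cite{Vershynin}, applied to its real and imaginary parts, gives
\begin{equation}
\label{eq:opnorm}
\opnorm{\mbf T}\leq7\sqrt N
\end{equation}
with probability $1-e^{-\Omega(N)}$.
We also need two anticoncentration bounds.

\begin{lem}
\label{lem:density}
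Let $\mbf t$ be a row of $\mbf T$ and let $\mbf x,\mbf y\in\R^N$ be nonzero.
Then $\re(\mbf{tx}\,\overline{\mbf{ty}})$ has a density bounded by $1/(2\norm{\mbf x}\norm{\mbf y})$.
\end{lem}
\begin{proof}
The nonzero eigenvalues of $(\mbf{xy}^\msf{T}+\mbf{yx}^\msf{T})/2$ are among $a_\pm=(\ang{\mbf x,\mbf y}\pm\norm{\mbf x}\norm{\mbf y})/2$.
The variable is a sum of two independent copies of the associated Gaussian quadratic form.
It is thus distributed as $2a_+\mathcal E_1-2|a_-|\mathcal E_2$, where $\mathcal E_1,\mathcal E_2$ are independent standard exponentials.
The density of this difference is at most $1/(2a_++2|a_-|)$.
\end{proof}

\begin{lem}[Kolmogorov--Rogozin \cite{Rogozin}]
\label{lem:KR}
If each of $m$ independent real random variables takes any given value with probability at most $1/2$, then their sum takes any given value with probability at most $K/\sqrt m$.
\end{lem}

\subsection{Physics of the PUF}
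We use the linear model of \cite{RHU,AGD}.
The mask has $Q$ equally spaced levels of amplitude transmission, where $Q\geq2$ is a power of two.
In units of one level, a challenge is a vector
\[
\mbf b\in\mathcal B=\{0,1,\ldots,Q-1\}^N.
\]
The field on the camera is $\mbf{Tb}$, where $\mbf T\in\C^{M\times N}$ is the transmission matrix of the token, and the speckle pattern is
\[
F(\mbf b)=|\mbf{Tb}|^2.
\]
We take the entries of $\mbf T=\mbf G+i\mbf H$ to be independent complex Gaussians.
This is the standard description of a strongly scattering medium in which a small fraction of the modes is addressed \cite{Popoff}; it is relaxed in Proposition \ref{prop:weak}.
We write $\mbf W\in\R^{2M\times N}$ for $\mbf G$ stacked on top of $\mbf H$.

The camera adds noise and rounds each pixel to the nearest multiple of a step $\tau$, giving the response
\[
\mbf r=\lfloor F(\mbf b)+\mbf e\rceil_\tau.
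\]
The noise $\mbf e$ is efficiently samplable and independent of $(\mbf T,\mbf b)$, and it may be zero.
Its entries are independent and $\tau$-subgaussian, meaning that $\E[\exp(se_k)]\leq\exp(\tau^2s^2/2)$ for all real $s$.
This implies $\E[\exp(e_k^2/4\tau^2)]\leq\sqrt2$, so Markov's inequality gives $\norm{\mbf e}\leq3\tau\sqrt M$ with probability at least $1-e^{-M}$.
In that case
\begin{equation}
\label{eq:preimage}
\norm{\mbf r-F(\mbf b)}\leq4\tau\sqrt M.
\end{equation}
Typical intensities are of order $Q^2N$, so the camera has about $\log_2(Q^2N/\tau)$ bits per pixel.

\subsection{Learning With Errors}
Let $q$ be a prime with $n^2\leq q\leq\msf{poly}(n)$, and let $m,N\leq\msf{poly}(n)$.
Choose $\mbf A\in\Z_q^{n\times N}$ and $\mbf S\in\Z_q^{m\times n}$ uniformly.
Let $\mbf E\in\Z^{m\times N}$ have independent entries, each a rounded centered Gaussian of variance $n$ truncated to $[-n,n]$.
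The \emph{LWE assumption} states that, for all such parameters, no efficient adversary distinguishes
\[
(\mbf A,\ \mbf{SA}+\mbf E\bmod q)
\]
from a uniformly random pair with non-negligible advantage.
By \cite{Regev} and a hybrid argument over the rows, it holds if approximating GapSVP or SIVP to within polynomial factors is hard in the worst case for polynomial-size quantum circuits.
It has the following standard consequence.

\begin{lem}
\label{lem:SIS}
Under the LWE assumption, an efficient adversary given $\mbf A$ has negligible probability of finding a nonzero $\mbf w\in\Z^N$ with $\mbf{Aw}\equiv\mbf0\pmod q$ and $\norm{\mbf w}_1\leq q/(8n)$.
\end{lem}
\begin{proof}
Modulo $q$, the product of $\mbf w$ with a fresh LWE row lies in $[-q/8,q/8]$, while its product with a uniform row is uniform.
\end{proof}

\subsection{One-Wayness and Collisions}
A \emph{preimage} of $\mbf r$ is any challenge that satisfies Eq. \ref{eq:preimage}.
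The PUF is \emph{one-way} if, for uniformly random $\mbf b\in\mathcal B$, every efficient adversary given $(\mbf T,\mbf r)$ finds a preimage with negligible probability.
Two distinct challenges form a \emph{$\Delta$-collision} if
\[
\norm{F(\mbf b)-F(\mbf b')}\leq\Delta\sqrt M.
\]
Two preimages of one response therefore form an $8\tau$-collision.
Since the adversary is handed $\mbf T$, they can simulate any number of challenge-response pairs, and the learning attacks of \cite{RHU,AGD} give them nothing further.

\section{Inverting Optical PUF Behavior}
Throughout this section, $c\in(0,1)$ and $C\geq1$ are arbitrary constants, and
\[
M\geq N^c,\qquad Q\leq N^C,\qquad N^{-C}\leq\tau\leq N^C.
\]
In the hardness proofs $M\leq N$, the LWE dimension is $n=\lceil N^{c/2}\rceil$, and $q$ is a prime between $N^{C'}$ and $2N^{C'}$.
The constant $C'$ is chosen large in terms of $C$, which is what we mean when we say that $q$ is large.
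Note that $q^n=e^{o(M)}$.
Neither $n$ nor $q$ is a parameter of the device.

\subsection{Hiding a Lattice in the Token}
For $u\in\Z_q$, let $\mathcal D_u$ be the law of a standard normal $X$ conditioned on $\lfloor q\gamma X\rfloor\equiv u\pmod q$.
Given $\mbf U=\mbf{SA}+\mbf E\bmod q$ with $2M$ rows, draw the entries $W_{kj}\sim\mathcal D_{U_{kj}}$ independently.
We call the resulting matrix $\mbf W$ \emph{planted}, and we set
\[
\mbf W_0=\frac{\lfloor q\gamma\mbf W\rfloor-\mbf E}{q\gamma}.
\]

\begin{lem}
\label{lem:planted}
A planted matrix can be sampled efficiently from $\mbf A$, and it has the following properties.
\begin{enumerate}
\item Under the LWE assumption, $(\mbf A,\mbf W)$ is computationally indistinguishable from $\mbf A$ together with an independent standard Gaussian matrix.
\item $\gamma\mbf W_0\equiv\mbf{SA}/q\pmod1$, and the entries of $\mbf W-\mbf W_0$ have magnitude at most $n/q$.
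\item With overwhelming probability, the entries of $\mbf W$ and $\mbf W_0$ have magnitude at most $\gamma$.
\item Given $(\mbf A,\mbf S,\mbf E)$, the entries of $\mbf W_0$ are independent, and each takes any given value with probability at most $1/\gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
By Poisson summation, the density of $\gamma X\bmod1$ differs from $1$ by at most $2\sum_{j\geq1}\exp(-2\pi^2\gamma^2j^2)$, which is negligible.
So every residue of $\lfloor q\gamma X\rfloor$ has probability $1/q$, up to a negligible relative error.
Hence $\mathcal D_u$ can be sampled by rejection, and a uniform $\mbf U$ yields a matrix that is statistically close to Gaussian.
This proves 1), and 2) follows from the definition of $\mbf W_0$.
Conditioning on a residue multiplies probabilities by at most $2q$.
The Gaussian tail bound then gives 3), and the bound $1/(q\gamma\sqrt{2\pi})$ on the probability of any value of $\lfloor q\gamma X\rfloor$ gives 4).
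\end{proof}

Let $\mbf G_0$ and $\mbf H_0$ be the two halves of $\mbf W_0$, let $\mbf T_0=\mbf G_0+i\mbf H_0$, and let $\mbf s_k$ be the $k$-th row of $\mbf S$.
For $\bm\xi\in\Z_q^n$, define the shifted lattice
\[
\Lambda_k(\bm\xi)=\frac1\gamma\left(\Z[i]+\frac{\mbf s_k\bm\xi+i\,\mbf s_{M+k}\bm\xi}{q}\right)\subset\C.
\]
Property 2) says that
\begin{equation}
\label{eq:coset}
(\mbf T_0\mbf x)_k\in\Lambda_k(\mbf{Ax})\qquad\textrm{for all }\mbf x\in\Z^N.
\end{equation}
Thus the discreteness of the mask lets us reduce modulo $1$ in the analysis, even though the device never does so.

\subsection{Collisions}
\label{subsec:collisions}
When $M=N^c$, the digitized speckle pattern has $O(N^c\log N)$ bits, so almost every challenge belongs to a collision.
Nevertheless, collisions cannot be found efficiently.

\begin{thm}
\label{thm:collision}
Assume LWE, and let $N^c\leq M\leq N$.
Every efficient adversary has negligible probability of success in each of the following tasks.
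\begin{enumerate}
\item[(a)] Given $\mbf T$, find a $\Delta$-collision $(\mbf b,\mbf b')$ with $\Delta=(QN)^{-2}$.
\item[(b)] Given $\mbf T$ and a uniformly random $\mbf b\in\mathcal B$, find a $\Delta$-collision $(\mbf b,\mbf b')$ with $\Delta=Q^{-2}\gamma^{-5}$.
\end{enumerate}
\end{thm}
\begin{proof}
Set $R=7QN/\sqrt M$ in (a) and $R=2Q\sqrt N$ in (b).
For Gaussian $\mbf T$, it is overwhelmingly likely that $\norm{\mbf{Tb}}\leq R\sqrt M$.
This follows from Eq. \ref{eq:opnorm} in (a), and from a $\chi^2_{2M}$ tail bound in (b).
In (b), it is also overwhelmingly likely that $\mbf b$ has at least $N/4$ nonzero entries.
We add these conditions to the definition of success.
Success can be tested efficiently, so by Lemma \ref{lem:planted} it suffices to bound its probability when $\mbf W$ is planted.

Suppose the adversary succeeds, and put $\mbf z=\mbf T_0\mbf b$ and $\mbf z'=\mbf T_0\mbf b'$.
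Since $q$ is large, properties 2) and 3) give $\norm{\mbf z}\leq2R\sqrt M$ and $\norm{|\mbf z|^2-|\mbf z'|^2}\leq2\Delta\sqrt M$.
By Markov's inequality, for at least $M/2$ pixels $k$ the pair $(z_k,z_k')$ lies in
\[
\mathcal R=\left\{(\zeta,\zeta')\in\C^2:|\zeta|\leq4R,\ \big||\zeta|^2-|\zeta'|^2\big|\leq4\Delta\right\}.
\]
We show that this has negligible probability in each of three cases.

\emph{Case 1: $\mbf{Ab}$ and $\mbf{Ab}'$ are linearly independent over $\Z_q$.}
We first count the points of the fine grid $(\gamma q)^{-1}\Z[i]^2$ in $\mathcal R$.
Since $q$ is large, the grid cells centered at these points lie in the set defined like $\mathcal R$ with $5R$ and $5\Delta$ in place of $4R$ and $4\Delta$.
For each $\zeta$, the section of that set is an annulus or a disc of area at most $10\pi\Delta$.
Its volume is therefore at most $KR^2\Delta$, and $\mathcal R$ contains at most $KR^2\Delta(\gamma q)^4$ grid points.

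Fix linearly independent $\bm\xi,\bm\xi'\in\Z_q^n$.
The four products of $\mbf s_k$ and $\mbf s_{M+k}$ with these vectors are independent and uniform.
Each grid point thus lies in $\Lambda_k(\bm\xi)\times\Lambda_k(\bm\xi')$ with probability $q^{-4}$, and
\begin{equation}
\label{eq:count}
\E\left[\#\Big(\mathcal R\cap\big(\Lambda_k(\bm\xi)\times\Lambda_k(\bm\xi')\big)\Big)\right]\leq K\gamma^4R^2\Delta.
\end{equation}

In (a), call pixel $k$ \emph{bad} for $(\bm\xi,\bm\xi')$ if this intersection is nonempty.
The pixels are bad independently, each with probability at most $p=K\gamma^4/M=o(1)$.
The probability that some linearly independent pair has at least $M/2$ bad pixels is at most
\begin{equation}
\label{eq:union}
q^{2n}\,2^M p^{M/2},
\end{equation}
which is negligible.
By Eq. \ref{eq:coset}, success in Case 1 would make $(\mbf{Ab},\mbf{Ab}')$ such a pair.

In (b), condition on $(\mbf b,\mbf A,\mbf E)$, which fixes $\bm\xi=\mbf{Ab}$.
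Call pixel $k$ bad for $\bm\xi'$ if $(z_k,\zeta')\in\mathcal R$ for some $\zeta'\in\Lambda_k(\bm\xi')$.
Given also $\mbf S$, the real and imaginary parts of $z_k$ are independent, and by property 4) each is a sum of at least $N/4$ terms to which Lemma \ref{lem:KR} applies.
So $z_k$ takes any given value with probability at most $K/N$.
By Eq. \ref{eq:count}, if $\bm\xi,\bm\xi'$ are linearly independent, the pixel is bad with probability at most
\[
p=K\gamma^4R^2\Delta/N=O(1/\gamma).
\]
Different pixels depend on disjoint rows of $\mbf S$ and $\mbf W$, so Eq. \ref{eq:union} applies again.

\emph{Case 2: $\mbf{Ab}$ and $\mbf{Ab}'$ are linearly dependent over $\Z_q$, but $\mbf b$ and $\mbf b'$ are linearly independent over $\R$.}
There are more than $q$ integer pairs $(a,a')$ in $[0,\sqrt q]^2$, and $a\mbf{Ab}+a'\mbf{Ab}'$ takes at most $q$ values.
Subtracting two pairs with the same value gives a nonzero vector $\mbf w=a\mbf b+a'\mbf b'$ with $\mbf{Aw}\equiv\mbf0$ and
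\[
\norm{\mbf w}_1\leq2\sqrt q\,QN\leq q/(8n).
\]
This vector can be found by exhaustive search, and the whole experiment can be simulated from $\mbf A$.
By Lemma \ref{lem:SIS}, this case has negligible probability.

\emph{Case 3: $\mbf b$ and $\mbf b'$ are linearly dependent over $\R$.}
They are then nonnegative multiples of one vector.
For $\mbf x=\mbf b-\mbf b'\neq\mbf0$ and at least $M/2$ pixels, we get
\[
|(\mbf T_0\mbf x)_k|^2=(|z_k|-|z_k'|)^2\leq\big||z_k|^2-|z_k'|^2\big|\leq4\Delta.
\]
For fixed $\bm\xi\neq\mbf0$, counting grid points as before shows that $\Lambda_k(\bm\xi)$ meets the disc $|\zeta|^2\leq4\Delta$ with probability at most $K\gamma^2\Delta=o(1)$.
By the union bound of Eq. \ref{eq:union}, it is overwhelmingly likely that no nonzero $\bm\xi$ has this property at $M/2$ pixels.
Then $\mbf{Ax}\equiv\mbf0$, and Lemma \ref{lem:SIS} applies to $\mbf w=\mbf x$.
\end{proof}

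For a binary mask, the tolerance in (b) is within a polylogarithmic factor of the intensity that one open pixel delivers by itself.
It corresponds to a camera with $\log_2N+O(\log\log N)$ bits per pixel.

\subsection{Cameras With Fewer Pixels Than the Mask}
\label{subsec:hard}
We first record when the response determines the challenge.
With overwhelming probability, at least a quarter of the entries of a uniform challenge are at least $Q/2$, and then
\begin{equation}
\label{eq:bnorm}
\norm{\mbf b}\geq Q\sqrt N/4.
\end{equation}

\begin{lem}
\label{lem:unique}
If $M\leq N$ and $(Q^2/\tau)^M\geq(4Q)^N$, then with overwhelming probability a uniform challenge belongs to no $8\tau$-collision.
\end{lem}
\begin{proof}
Fix $\mbf b$ satisfying Eq. \ref{eq:bnorm} and $\mbf b'\neq\mbf b$, and let $\mbf x=\mbf b-\mbf b'$ and $\mbf y=\mbf b+\mbf b'$.
Then $F(\mbf b)-F(\mbf b')=\re(\mbf{Tx}\odot\overline{\mbf{Ty}})$ and $\norm{\mbf y}\geq\norm{\mbf b}$.
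A ball of radius $8\tau\sqrt M$ in $\R^M$ has volume at most $(K\tau)^M$.
By Lemma \ref{lem:density}, the pair collides with probability at most $(\tau/(Q\norm{\mbf x}_\infty))^M$ for large $N$.
At most $(3j)^N$ vectors have $\norm{\mbf x}_\infty=j$, and
\[
\sum_{j=1}^{Q}(3j)^N\Big(\frac{\tau}{Qj}\Big)^M\leq Q(3Q)^N\Big(\frac{\tau}{Q^2}\Big)^M\leq Q\Big(\frac34\Big)^N.\qedhere
\]
\end{proof}

The next theorem holds whether or not the challenge is determined.

\begin{thm}
\label{thm:recover}
Assume LWE, and suppose that either
\begin{enumerate}
\item[(a)] $M\ln(Q^2N)\leq(1-c)N\ln Q$, or
\item[(b)] $M\leq(1-c)N$ and $\min\{Q,\tau\}\geq N^{2+2/c}$.
\end{enumerate}
Then for uniform $\mbf b\in\mathcal B$, every efficient adversary given $(\mbf T,\mbf r)$ outputs $\mbf b$ with negligible probability.
\end{thm}
\begin{proof}
Let $L=Q$ in (a), and let $L$ be the least power of two that is at least $N^{1/c}$ in (b).
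Write $\mbf b=\mbf b_0+\bm\delta$ with $\bm\delta=\mbf b\bmod L$.
Then $\bm\delta$ is uniform on $\{0,\ldots,L-1\}^N$ and independent of $\mbf b_0$.
In both parts we generate $(\mbf T,\mbf r)$ efficiently from $\mbf W$, so by Lemma \ref{lem:planted} we may take $\mbf W$ to be planted.

Suppose property 3) holds.
Call $\bm\delta$ \emph{typical} if every entry of $\mbf W_0\bm\delta$ is within $\gamma^2L\sqrt N$ of its mean over $\bm\delta$.
By Hoeffding's inequality, this fails with probability at most $4M\exp(-2\gamma^2)$.
Once $\mbf A\bm\delta\in\Z_q^n$ is given, each entry lies in a fixed coset of $\gamma^{-1}\Z$.
For typical $\bm\delta$, it then has at most
\[
D=3\gamma^3L\sqrt N
\]
possible values.

\emph{Part (a).}
Here $\mbf b=\bm\delta$, and we use $\mbf T=\mbf G+i\mbf H$.
Fix $\mbf A,\mbf S,\mbf E,\mbf W$, and $\mbf e$.
Since $q$ is large, $\mbf W_0\bm\delta$ determines each entry of $F(\mbf b)$ to within $\tau$, which leaves at most three values for each entry of $\mbf r$.
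Typical challenges thus produce at most $q^n(3D^2)^M$ responses.
For each response, the probabilities of the adversary's possible outputs sum to one.
Up to a negligible term, the success probability is therefore at most
\[
\frac{q^n(27\gamma^6Q^2N)^M}{Q^N}\leq Q^{-(c-o(1))N}.
\]

\emph{Part (b).}
Part (a) pays a factor $D$ for each quadrature of each pixel.
To pay for only one, we align the planted lattice with the field of $\mbf b_0$.
With overwhelming probability $\mbf b_0\neq\mbf0$.
Let $\mbf u=\mbf b_0/\norm{\mbf b_0}$ and $\mbf P=\mbf I-\mbf{uu}^\msf{T}$.
Draw $M$ further independent complex Gaussians, let $\bm\rho$ be the vector of their moduli, and let $\bm\Phi$ be the diagonal matrix of their phase factors.
We use the token
\[
\mbf T=\bm\Phi\left[(\mbf G+i\mbf H)\mbf P+\bm\rho\mbf u^\msf{T}\right].
\]
If $\mbf W$ is Gaussian, then $\mbf{Tu}=\bm\Phi\bm\rho$ is a complex Gaussian vector, and given $(\bm\Phi,\bm\rho)$ the matrix $\mbf{TP}$ has the law of $(\mbf G+i\mbf H)\mbf P$.
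So $\mbf T$ has the correct distribution and is independent of $\mbf b$.

Since $\mbf{Pb}=\mbf P\bm\delta$, we have $F(\mbf b)_k=x_k^2+y_k^2$, where
\begin{align*}
\mbf x&=\mbf G\bm\delta-\ang{\mbf u,\bm\delta}\mbf{Gu}+\big(\norm{\mbf b_0}+\ang{\mbf u,\bm\delta}\big)\bm\rho,\\
\mbf y&=\mbf{HP}\bm\delta.
\end{align*}
For Gaussian $\mbf W$, each $y_k$ is centered normal with variance at most $L^2N$, so with overwhelming probability
\begin{equation}
\label{eq:quadrature}
\norm{\mbf y}_\infty^2\leq\gamma^2L^2N\leq\tau/2.
\end{equation}
This event can be tested efficiently, so it is also overwhelmingly likely for planted $\mbf W$.
We may likewise assume $\norm{\bm\rho}_\infty\leq\gamma$, so that $\norm{\mbf x}_\infty\leq K\gamma QN$.

Now fix everything except $\bm\delta$ and the adversary's randomness.
This fixes $\mbf T$.
The vector $\mbf G_0\bm\delta$ and the integer $\ang{\mbf b_0,\bm\delta}\in[0,NQ^2)$ determine each $x_k$ to within $nNL/q$.
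Since $q$ is large, they determine $x_k^2$ to within $\tau/2$, and under Eq. \ref{eq:quadrature} they determine $F(\mbf b)_k$ to within $\tau$.
The typical $\bm\delta$ that satisfy Eq. \ref{eq:quadrature} thus produce at most $NQ^2q^n(3D)^M$ responses.
Up to a negligible term, the success probability is at most
\[
\frac{NQ^2q^n(9\gamma^3\sqrt N)^M}{L^{N-M}}\leq N^{-(1/2-o(1))N},
\]
because $L^{N-M}\geq L^{cN}\geq N^N$.
\end{proof}

Hardness extends far past the point at which the challenge becomes unique.
If $Q$ is a large power of $N$ and $\tau=Q^{2-s}$ for a constant $s>2$, then Lemma \ref{lem:unique} applies from $M\approx N/s$, while part (a) applies up to $M\approx N/2$.

\subsection{Cameras With More Pixels Than the Mask}
\label{subsec:easy}
The bound on $M$ in Theorem \ref{thm:recover}(b) cannot be raised past $N$ by any constant factor.

\begin{thm}
\label{thm:easy}
Fix $\alpha>1$, and suppose that $M\geq\alpha N$, $Q\to\infty$, and $\tau\leq Q$.
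There is a polynomial-time algorithm that, given $(\mbf T,\mbf r)$, outputs the uniformly random challenge $\mbf b$ with probability $1-o(1)$.
\end{thm}

By discarding pixels, we may assume $\alpha<2$ and $M=\lceil\alpha N\rceil$.
The algorithm first finds $\mbf b$ up to a small constant relative error and then refines this estimate.

For the first stage, let $\mbf x$ be uniform on $[0,1]^N$, let $\mbf B=\mbf T/\sqrt N$, and let $\mbf z=\mbf{Bx}$.
Identify $\C$ with $\R^2$, and let $f_t:\R\to\R$ and $g_t:\C^2\to\C$ be smooth functions with bounded first and second derivatives, applied entrywise.
Starting from $\mbf x^0=(\frac12,\ldots,\frac12)$ and $\nu_0=0$, message passing computes
\begin{equation}
\label{eq:amp}
\begin{aligned}
\mbf y^t&=\mbf{Bx}^t-\nu_t\,g_{t-1}(\mbf y^{t-1},\mbf z),\\
\mbf x^{t+1}&=f_t\big(\re(\mbf B^*g_t(\mbf y^t,\mbf z))-d_t\mbf x^t\big).
\end{aligned}
\end{equation}
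The coefficients come from a scalar recursion.
Let $X$ be uniform on $[0,1]$, let $\eta$ be an independent standard normal, and let $X_0=1/2$.
Given $X_t$, let $(Y,Z)$ be complex variables whose real parts and imaginary parts form two independent centered Gaussian pairs, each with the same matrix of second moments as $(X_t,X)$.
With $g_t$ and its divergences evaluated at $(y,z)=(Y,Z)$, put
\begin{gather*}
\mu_t=\alpha\E[\dv_zg_t],\qquad d_t=\alpha\E[\dv_yg_t],\\
\sigma_t^2=\alpha\E[|g_t|^2],\qquad X_{t+1}=f_t(\mu_tX+\sigma_t\eta),\\
\nu_{t+1}=\E[f_t'(\mu_tX+\sigma_t\eta)].
\end{gather*}

\begin{prop}[State evolution \cite{GB}]
\label{prop:SE}
For every fixed $t$, the error $\norm{\mbf x^t-\mbf x}^2/N$ converges in probability to $V_t=\E[(X_t-X)^2]$.
\end{prop}

This is Theorem 1 of \cite{GB} with the matrix-valued variables of its Section 3.3, applied to $\mbf W/\sqrt N$.
The iterates have two columns, the second of which carries $\mbf x$ and $\mbf z$.
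We need this non-separable form of the theorem, which goes back to \cite{BMN}, because $g_t$ couples rows $k$ and $M+k$.

\begin{lem}
\label{lem:mmse}
Let $m(s)$ be the minimum mean squared error for estimating $X$ from $X+\eta/\sqrt s$.
Then
\[
1/m(s)\geq s+\max\{12,\sqrt s\}.
\]
\end{lem}
\begin{proof}
The best affine estimator has error $1/(s+12)$, which settles the case $s\leq144$.
For $s>144$, clip the observation to $[0,1]$.
Given $w=|\eta|/\sqrt s$, the mean squared error is $\int_0^1\min(w,v)^2\,dv$.
This is at most $w^2$, and it equals $w^2-\frac23w^3$ when $w\leq1$.
Since $\E[|\eta|^3;\,|\eta|\leq12]>3/2$, we get $m(s)\leq s^{-1}-s^{-3/2}$, and so $1/m(s)\geq s+\sqrt s$.
\end{proof}

\begin{lem}
\label{lem:converge}
For every $\alpha>1$, the functions $f_t$ and $g_t$ can be chosen so that $V_t\to0$ and each $g_t$ is a smooth, compactly supported function of $(y,|z|^2)$.
\end{lem}
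\begin{proof}
We let $f_t$ be the posterior mean of $X$.
Its derivatives are multiples of posterior cumulants of a bounded variable, so they are bounded.
With this choice $\E[X_t(X-X_t)]=0$ and $V_t\leq1/12$ for all $t\geq0$.
Write $V=V_t$ and $p=1/V\geq12$.
Then $Z=Y+\sqrt V\,\Xi$ for a complex Gaussian $\Xi$ independent of $Y$, and $|Y|^2=2(\frac13-V)\mathcal E\geq\mathcal E/2$ for a standard exponential $\mathcal E$.

Consider first
\[
g(y,z)=y\,\frac{|z|^2-|y|^2-2V}{|y|^2+V},\qquad\psi=\E\left[\frac{|Y|^2}{|Y|^2+V}\right].
\]
Given $Y$, the variable $|Z|^2-|Y|^2-2V$ has mean zero and variance $4V(|Y|^2+V)$, so $\E[|g|^2]=4V\psi$.
Also $\dv_zg=2\re(\bar yz)/(|y|^2+V)$ has mean $2\psi$.
This choice would give $\mu_t^2/\sigma_t^2=\alpha p\psi$.
Since $\mathcal E$ stochastically dominates a uniform variable on $[0,1]$,
\[
1-\psi\leq\int_0^1\frac{V\,dv}{V+v/2}=\frac2p\ln\left(1+\frac p2\right).
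\]
Hence $p\psi\geq\ell$, where $\ell=p-2\ln(1+p/2)\geq p/2$.

Fix $\beta\in(1,\alpha)$, and let $g_t$ be $g$ times a smooth cutoff in $(y,|z|^2)$.
By dominated convergence, a wide enough cutoff gives $s=\mu_t^2/\sigma_t^2\geq\beta\ell\geq p/2$.
We have $2\ln(1+v)\leq12$ for $v\leq400$ and $2\ln(1+v)\leq\sqrt v$ for $v\geq400$.
So Lemma \ref{lem:mmse} yields
\begin{align*}
\frac1{V_{t+1}}=\frac1{m(s)}&\geq\beta\ell+2\ln\left(1+\frac p2\right)\\
&=p+(\beta-1)\ell\geq\frac{1+\beta}{2V_t}.\qedhere
\end{align*}
\end{proof}

The term $\sqrt s$ in Lemma \ref{lem:mmse} reflects the fact that the transmission of a pixel is confined to $[0,1]$.
It outweighs the logarithmic loss in $\ell$, which comes from the dark pixels of the speckle pattern.

For the second stage, define $\mbf J_{\mbf a}\mbf h=2\re(\overline{\mbf{Ta}}\odot\mbf{Th})$ for $\mbf a,\mbf h\in\R^N$, so that $F(\mbf a+\mbf h)=F(\mbf a)+\mbf J_{\mbf a}\mbf h+F(\mbf h)$.
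By Eq. \ref{eq:opnorm},
\begin{equation}
\label{eq:upper}
\norm{\mbf J_{\mbf a}\mbf h}_1\leq98N\norm{\mbf a}\norm{\mbf h},\quad\norm{F(\mbf h)}_1\leq49N\norm{\mbf h}^2.
\end{equation}

\begin{lem}
\label{lem:sharp}
There is $\kappa=\kappa(\alpha)>0$ such that, for any fixed $\mbf b\neq\mbf0$, with overwhelming probability $\norm{\mbf J_{\mbf b}\mbf h}_1\geq\kappa N\norm{\mbf b}\norm{\mbf h}$ for all $\mbf h\in\R^N$.
\end{lem}
\begin{proof}
For a unit vector $\mbf h$, the entries of $\mbf J_{\mbf b}\mbf h/\norm{\mbf b}$ are independent with densities at most $1/4$, by Lemma \ref{lem:density}.
The $1$-norm ball of radius $2\kappa N$ has volume $(4\kappa N)^M/M!$, so this vector lies in it with probability at most $(e\kappa)^M$.
The unit sphere has a $(\kappa/98)$-net with at most $(294/\kappa)^N$ points.
Since $M\geq\alpha N$, the union bound over the net is exponentially small for small $\kappa$.
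Passing from the net to the sphere costs at most $\kappa N\norm{\mbf b}$, by Eq. \ref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
Realize the challenge as $\mbf b=\lfloor Q\mbf x\rfloor$, and assume Eqs. \ref{eq:opnorm}, \ref{eq:preimage}, and \ref{eq:bnorm} and the conclusion of Lemma \ref{lem:sharp}.
Run Eq. \ref{eq:amp} with the functions of Lemma \ref{lem:converge}, using $\mbf r/(Q^2N)$ in place of $|\mbf z|^2$.
Both $\norm{\mbf z-\mbf{Bb}/Q}$ and $\norm{|\mbf{Bb}/Q|^2-\mbf r/(Q^2N)}$ are $o(\sqrt N)$.
Each $g_t$ is Lipschitz both in $(y,z)$ and in $(y,|z|^2)$, so the substitution changes any fixed iterate by $o(\sqrt N)$.
By Proposition \ref{prop:SE}, for some $t$ depending only on $\alpha$, the vector $\mbf a=Q\mbf x^t$ satisfies
\begin{equation}
\label{eq:basin}
\ve:=\norm{\mbf a-\mbf b}\leq\kappa\norm{\mbf b}/400
\end{equation}
with probability $1-o(1)$.

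Given any $\mbf a$ satisfying Eq. \ref{eq:basin}, use linear programming to find the vector $\mbf a^+$ that minimizes
\[
\norm{F(\mbf a)+\mbf J_{\mbf a}(\mbf a^+-\mbf a)-\mbf r}_1.
\]
At $\mbf b$ the objective is $\norm{F(\mbf b)-F(\mbf b-\mbf a)-\mbf r}_1$, which is at most $49N\ve^2+8\tau N$.
By the triangle inequality,
\[
\norm{\mbf J_{\mbf a}(\mbf a^+-\mbf b)}_1\leq98N\ve^2+16\tau N.
\]
Since $\mbf J_{\mbf a}=\mbf J_{\mbf b}+\mbf J_{\mbf a-\mbf b}$, Lemma \ref{lem:sharp} and Eq. \ref{eq:upper} bound the left side below by $\frac12\kappa N\norm{\mbf b}\norm{\mbf a^+-\mbf b}$.
Therefore
\[
\norm{\mbf a^+-\mbf b}\leq\frac{196\ve^2+32\tau}{\kappa\norm{\mbf b}}\leq\frac\ve2+\frac{128}{\kappa\sqrt N}.
\]
In particular, $\mbf a^+$ again satisfies Eq. \ref{eq:basin}.
After $O(\log N)$ steps the error is below $1/2$, and rounding gives $\mbf b$.
\end{proof}

\subsection{One-Wayness and the Inversion Threshold}
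\label{subsec:oneway}
With overwhelming probability $\mbf b$ is a preimage of its own response.
An adversary who finds a preimage has then either recovered $\mbf b$ or found an $8\tau$-collision with it.
Since $\mbf r$ can be simulated from $(\mbf T,\mbf b)$, Theorems \ref{thm:recover}(a) and \ref{thm:collision}(b) exclude these two outcomes in the following range.

\begin{thm}
\label{thm:oneway}
Under the LWE assumption, the PUF is one-way whenever
\[
N^c\leq M\leq\frac{(1-c)N\ln Q}{\ln(Q^2N)},\qquad N^{-C}\leq\tau\leq\frac1{8Q^2\ln^5N}.
\]
\end{thm}

For a coarser camera, the hardness result and the algorithm meet.

\begin{thm}
\label{thm:threshold}
Fix $\theta\in(0,1)$ and $\alpha,\lambda>0$.
Let $M=\lfloor\alpha N\rfloor$, $N^\lambda\leq Q<2N^\lambda$, and $\tau=Q^\theta$.
\begin{enumerate}
\item[(a)] If $\alpha>1$, the challenge can be recovered in polynomial time with probability $1-o(1)$.
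\item[(b)] If $\alpha<1$ and $\lambda\theta\geq2+2/(1-\alpha)$, then under the LWE assumption every efficient adversary recovers it with negligible probability.
If moreover $\alpha>1/(2-\theta)$, then with overwhelming probability the challenge is the only preimage of its response, and the PUF is one-way.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is Theorem \ref{thm:easy}, with a slightly smaller $\alpha$.
The first claim of (b) is Theorem \ref{thm:recover}(b) with $c=1-\alpha$.
If $\alpha(2-\theta)>1$, then $Q^{(2-\theta)M}\geq(4Q)^N$ for large $N$, and Lemma \ref{lem:unique} excludes other preimages.
\end{proof}

Finally, the token need not be fully random.
Any linear optical system becomes one-way once an inverse-polynomial amount of independent disorder is added to it.

\begin{prop}
\label{prop:weak}
Assume LWE, and add to $\mbf T$ any fixed matrix whose entries have modulus at most $\Gamma$, where $1\leq\Gamma\leq N^C$.
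Then Theorem \ref{thm:collision}(a) holds with $\Delta=(\Gamma QN)^{-2}\gamma^{-7}$.
If also $\tau\leq\Delta/8$ and $M\ln(\Gamma^2Q^2N)\leq(1-c)N\ln Q$, the PUF is one-way.
\end{prop}
\begin{proof}
In the definition of $\mathcal D_u$, give $X$ the mean of the entry being sampled.
The proof of Lemma \ref{lem:planted} is unchanged, except that the bound in 3) becomes $2\gamma\Gamma$.
The proof of Theorem \ref{thm:collision}(a) then applies with $R=3\gamma\Gamma QN$, for which Eq. \ref{eq:count} gives $p=O(1/\gamma)$.
The proof of Theorem \ref{thm:recover}(a) applies with $D$ multiplied by $2\Gamma$.
These two statements give one-wayness as before.
\end{proof}

\section{Conclusion}
\subsection{Results}
We studied the linear optical PUF against an adversary who knows its transmission matrix.
In Section \ref{subsec:collisions}, we showed under the LWE assumption that $N^c$ intensity measurements of $O(\log N)$ bits form a collision-resistant hash of the mask.
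In Sections \ref{subsec:hard}--\ref{subsec:oneway}, we showed that the same device is one-way, for binary masks up to $M\approx N/\log_2N$.
For masks with many gray levels and a camera step $\tau=Q^\theta$, recovery of the challenge changes from LWE-hard to polynomial time at $M=N$, although the challenge is already determined above $M=N/(2-\theta)$.

These results do not restore unpredictability, and the learning attack of \cite{AGD} still breaks protocols that rely on it.
They are also asymptotic.
In particular, the number of gray levels required in Theorem \ref{thm:threshold}(b) grows as $\alpha\to1$ and exceeds that of existing masks, and we make no claim of concrete security for a particular device.

\subsection{Future Work}
Three ranges are not settled here.
The first is that of a very fine camera, $\tau\leq1$, with $N/2\leq M<N$.
The second quadrature in the proof of Theorem \ref{thm:recover}(b) then becomes visible, and our counting argument fails.
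The second is $\tau=Q^\theta$ with $\alpha\leq1/(2-\theta)$, where we have shown that the true challenge is hard to recover but not that other preimages are hard to find.
The third is that of binary masks with $M$ between $N/\log_2N$ and a constant multiple of $N$.

It would also be useful to replace the independence of the disorder by a property derived from the wave equation.
Our proofs use it mainly to make the low-order digits of the transmission matrix uniform.
Showing that randomly placed scatterers have the same effect would tie the one-wayness of the token directly to its microscopic structure.

\end{document}
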